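# Preference-Based Rank Elicitation when the Mallows Model Holds Only Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well an unknown Mallows model on $M$ items can be elicited if it describes the respondents only up to total variation distance $\eta$. Each respondent names the best item in a set of at most $k$ items chosen by the learner, so $k=2$ gives pairwise comparisons. For spread parameter $\phi$, we show that the best total variation error attainable with unlimited queries is of order $\min\{1,\eta A_k(\phi)\}$, where

$$A_k(\phi)=\frac{\min\{M,\sqrt{M/\phi}\}}{\min\{k,\ \sqrt M,\ (1-\phi)^{-1/2}\}}.$$

Complete rankings would allow error $O(\eta)$. Our learner attains the bound, up to an additive $\epsilon$, with $e^{O(k)}\mathrm{poly}(M/\epsilon)$ queries, though not in polynomial time. For $0<1-\phi\le M^{-1/2}$ and small $\epsilon$, we also show that improving on pairwise comparisons by a factor $G$ requires $e^{\Omega(G)}$ queries.

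## 1. Introduction

Surveys and crowd-sourcing platforms seldom obtain complete rankings. They ask each participant one short question and rely on a statistical model to combine the answers. Busa-Fekete, Hüllermeier & Szörényi (2014) analyzed this approach for the Mallows model. They showed that pairwise comparisons suffice to find the most preferred item (MPI), the most probable ranking (MPR), and an estimate of the whole distribution (KLD). They pointed out that the model has to be at least approximately valid. Among their proposals for further work are a goodness-of-fit test and queries that ask for the top item of a larger set.

In this paper, we determine how far their results extend to a model that is only approximately valid, and how much larger sets help. MPI and MPR tolerate as much model error as they would with complete rankings. Estimation of the distribution does not. A model error $\eta$ is amplified by the factor $A_k(\phi)$, whose order is as follows.

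| Spread | Pairs | Sets of any size |
|---|---|---|
| $\phi\le 1/M$ | $M$ | $M$ |
| $1/M\le\phi\le 1/2$ | $\sqrt{M/\phi}$ | $\sqrt{M/\phi}$ |
| $1/2\le\phi\le 1-1/M$ | $\sqrt M$ | $\sqrt{M(1-\phi)}$ |
| $1-1/M\le\phi\le1$ | $\sqrt M$ | $1$ |

The lower bound (Theorem 10) and the upper bound (Theorem 13) match up to absolute constants for all $M$, $k$ and $\phi$. They and two companion results have the following consequences.

* For $\phi\le1/M$, a fraction $1/M$ of deviating respondents can force a constant error. For $\phi=1/2$, a fraction $1/\sqrt M$ can do so.
* For $\phi\le1/2$, larger sets gain only a constant factor. The deviating respondents can even make all answers look exactly like those of another Mallows model, so that no test detects them (Proposition 6).
* For $\phi$ near one, larger sets do help, but at a high price. At $\phi=1-1/M$, an error $O(\eta)+\epsilon$, with $\epsilon$ a small multiple of $M^{-1/2}$, takes $e^{\Theta(\sqrt M)}$ queries (Theorems 11 and 13).

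Both directions use an exact representation: a Mallows model has the same choice probabilities as a ranking by independent logistic scores, rounded to a random grid.

Section 2 reviews related work, and Sections 3 and 4 give the notation and the setting. Section 5 develops the properties of the Mallows model that we need. The lower bounds are proved in Section 6, the algorithm is analyzed in Section 7, and Section 8 concludes.

## 2. Related work

The elicitation results for the Mallows model surveyed by Bengs et al. (2021) assume that the model is exact. So do the optimal rates for complete rankings of Busa-Fekete et al. (2019).

The closest work is that of Liu & Moitra (2023). From complete rankings, of which an $\eta$ fraction is corrupted, they learn a Mallows model to error $O(\eta\log(1/\eta))$ in polynomial time. They also relate the distance between two models of equal spread to the Euclidean distance between their centers, an idea that reappears in Lemma 4. If running time is ignored, the estimator of Yatracos (1985) attains error $O(\eta)$ in our setting when given complete rankings. To our knowledge, the corresponding error for pairwise or top-choice queries was not known.

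For the Plackett-Luce model, Saha & Gopalan (2019) show that the winners of larger sets do not reduce the sample complexity of ranking. Chierichetti et al. (2026) show that small errors on pairs can conceal large errors on big sets. Without a model, Halpern et al. (2024) construct preference profiles that small queries cannot distinguish. Robust estimation from restricted observations has also been studied for incomplete vectors (Hu & Reingold, 2021) and under local privacy (Cheu et al., 2021).

Several of our tools are borrowed. The description of choice probabilities by flows is due to Falmagne (1978) and Fiorini (2004). Duality with polynomial approximation, and complex-analytic bounds on the dual, are familiar from population recovery and mixture estimation (Polyanskiy et al., 2017; Vinayak et al., 2019). Our tests cancel a latent variable in the manner of Rasch (1960). Désir et al. (2021) compute Mallows choice probabilities. The logistic form of our representation resembles the blocking measures of the exclusion process and their connection with Mallows permutations (Bufetov & Chen, 2024).

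## 3. Notation

The items are $[M]=\{1,\dots,M\}$, with $M\ge2$. A ranking $\sigma$ gives item $i$ the rank $\sigma_i$, and $i\succ j$ means $\sigma_i<\sigma_j$. For a distribution $P$ on rankings, $p_{ij}=P(i\succ j)$. Total variation distance is denoted by $\mathrm{TV}$. The letters $c,C$ stand for positive absolute constants. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if both directions hold.

Let $\mathrm{top}_S(\sigma)$ be the best item of a set $S$. Its laws, as $S$ varies, are the *choice probabilities* of $P$. A *$k$-choice function* is a real function of the form

$$f(\sigma)=\sum_{1\le|S|\le k}f_S(\mathrm{top}_S(\sigma)).$$

Its *weight* is the minimum of $\sum_S\|f_S\|_\infty$ over such representations.

For $w\notin T$, let $F_P(T,w)$ be the probability that the set of items preferred to $w$ is exactly $T$. A ranking is a path from $\emptyset$ to $[M]$ along edges $T\to T\cup\{w\}$, so $F_P$ is a unit flow. Conversely, by path decomposition, every nonnegative unit flow equals $F_P$ for some $P$. For $w\in S$,

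$$P(\mathrm{top}_S=w)=\sum_{T\cap S=\emptyset}F_P(T,w).$$

Hence the expectation of a choice function is a linear function of the flow.

## 4. Rank elicitation under model error

In each round, the learner selects a set $S$ with $|S|\le k$, where $k\ge2$. It then observes $\mathrm{top}_S(\sigma)$ for a fresh draw $\sigma\sim P$. The choice of $S$ may be adaptive and randomized.

We assume that $\mathrm{TV}(P,Q)\le\eta$ for an unknown Mallows model $Q$ with spread $\phi$. The learner returns a distribution $\widehat Q$, and its *error* is $\mathrm{TV}(\widehat Q,Q)$. Measuring the error against $P$ would change it by at most $\eta$. By Pinsker's inequality, a lower bound $x$ on the error implies a lower bound $2x^2$ on the KL divergence.

Our lower bounds use only *$\eta$-contaminations* of $Q$. These are the mixtures $(1-\eta')Q+\eta'N$ with $\eta'\le\eta$ and $N$ arbitrary.

Throughout, we put

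$$v(\phi)=\min\{M,\sqrt{M/\phi}\},\qquad \ell(\phi)=\min\Big\{M,\frac1{1-\phi}\Big\},\qquad A_k(\phi)=\frac{v(\phi)}{\min\{k,\sqrt{\ell(\phi)}\}}.$$

The factor $A_k$ is nonincreasing in $\phi$ and lies in $[1,M]$.

**Remark 1.** Let $\rho=(1-\phi)/(1+\phi)$. In a Mallows model, every $p_{ij}$ is at least $\rho/2$ away from $1/2$. If $\eta<\rho/2$, pairwise majorities therefore still give the center of $Q$ and its top item. Exchanging the first two items of the center moves $Q$ by exactly $\rho$. So at $\eta=\rho/2$, even complete rankings determine neither target. This settles the tolerance of MPI and MPR, and we turn to the distribution.

## 5. Mallows φ-model

The model with center $r$ and spread $\phi\in(0,1]$ is

$$Q_{\phi,r}(\sigma)=\frac{\phi^{d(\sigma,r)}}{Z_M(\phi)},\qquad Z_M(\phi)=\prod_{j=1}^M(1+\phi+\dots+\phi^{j-1}),$$

where $d$ is the Kendall distance. We always write $\theta=\log(1/\phi)$. For fixed $r$, we abbreviate $Q^\theta=Q_{e^{-\theta},r}$, which is a distribution for every real $\theta$.

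The distance $I=d(\sigma,r)$ is a sum of independent variables $V_1,\dots,V_M$. Here $V_j$ takes the value $a\in\{0,\dots,j-1\}$ with probability proportional to $\phi^a$ (Fligner & Verducci, 1986).

### 5.1. Distances and pairwise marginals

**Theorem 2** (Mallows, 1957)**.** *If $r_j-r_i=m\ge1$, then $p_{ij}=\frac12+G_\theta(m)$, where*

$$G_\theta(m)=\frac{m+1}{1-\phi^{m+1}}-\frac m{1-\phi^m}-\frac12,\qquad G_0(m)=0 .$$

Extend $G_\theta$ to an odd function on the integers. For $m\ge1$ we have $G_\theta(m)=\int_m^{m+1}\kappa(\theta x)\,dx$, where $\kappa$ is the derivative of $(y/2)\coth(y/2)$. This function satisfies $\kappa(0)=0$ and

$$\kappa'(y)=\frac{(y/2)\coth(y/2)-1}{2\sinh^2(y/2)}\in(0,1/6],$$

with $\kappa'\ge1/7$ on $[0,1]$. Consequently, for $m\ge1$ and integers $m_1,m_2$,

$$\frac{\min\{\theta m,1\}}7\le G_\theta(m)\le\frac{\theta m}4,\qquad |G_\theta(m_1)-G_\theta(m_2)|\le\frac{\theta|m_1-m_2|}4. \tag{1}$$

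Moreover, $\partial_\theta G_\theta(m)\ge m/7$ whenever $\theta(m+1)\le1$.

**Lemma 3.** *For $\phi<\phi'$ and $h=\phi'-\phi$,*

$$\min\{1,\,h\,\ell(\phi')v(\phi')\}\lesssim \mathrm{TV}(Q_{\phi,r},Q_{\phi',r})\lesssim h\,\ell(\phi')v(\phi').$$

*Proof.* We first estimate moments at a fixed $\phi$. The variable $V_j$ is at most $M$ and is dominated by a geometric variable. Hence $\mathbb EV_j^p\lesssim\phi\ell^p$ for $p=1,2,4$.

Also $\operatorname{Var}V_j\gtrsim\phi\min\{j,\ell\}^2$ for $j\ge2$. For $\phi\le1/2$, this follows because the values $0$ and $1$ have probabilities at least $1/2$ and $\phi/2$. For $\phi>1/2$, each of the first $\min\{j,\lceil\ell\rceil\}$ values has probability $\gtrsim1/\min\{j,\ell\}$.

Let $\mu=\mathbb EI$, $s^2=\operatorname{Var}I$ and $m=\mathbb E|I-\mu|$. Summing over $j$ gives

$$\mu\lesssim M\phi\ell,\qquad s^2\asymp M\phi\ell^2,\qquad \mathbb E(I-\mu)^4\lesssim s^4+s^2\ell^2 .$$

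We have $m\le\min\{s,2\mu\}$, and Hölder's inequality gives $m\ge s^3/\sqrt{\mathbb E(I-\mu)^4}$. Therefore $m\asymp\phi\ell v$.

The derivative of $Q_{\phi,r}$ in $\phi$ has $\ell_1$-norm $m/\phi\asymp\ell v$. Integrating, and using $\int_\phi^{\phi'}x^{-1/2}dx\le2h/\sqrt{\phi'}$, proves the upper bound.

For the lower bound, evaluate $\mu,s,m,\ell,v$ at $\phi'$. The probability $Q^\tau(I\le\mu)$ is nondecreasing in $\tau$. For $\tau\ge\theta'$, its derivative is

$$\mathbb E_\tau[(\mu_\tau-I)\mathbf 1\{I\le\mu\}]\ge m_\tau/2-|\mu-\mu_\tau| .$$

Let $\lambda=\min\{\theta-\theta',cm/s^2\}$. For small $c$ we have $\lambda\le1/\ell$, so $m_\tau\asymp m$ and $s_\tau\asymp s$ on $[\theta',\theta'+\lambda]$. On this interval $|\mu-\mu_\tau|\lesssim\lambda s^2$, so the derivative is $\gtrsim m$. Since $\theta-\theta'\ge h/\phi'$,

$$\mathrm{TV}\gtrsim\lambda m\gtrsim\min\{h\ell v,\ M\phi',\ 1\}.$$

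The middle term can be dropped. It is at least $1$ if $\phi'\ge1/2$, and at least $h\ell v/2$ otherwise. ∎

For two centers $r,r'$, call a pair *discordant* if they order it differently. Put

$$D=\sum_{\{i,j\}\text{ discordant}}|r_i-r_j|,\qquad \Delta_i=r_i-r'_i .$$

Suppose that $i$ has $u_i$ discordant partners before it in $r$ and $u_i'$ after it. Then $\Delta_i=u_i-u_i'$. The distances from $i$ to the first group sum to at least $u_i^2/2$, and likewise for the second. Hence

$$\textstyle\sum_i\Delta_i^2\le4D. \tag{2}$$

Also, $|\Delta_i|$ is at most the largest $r$-distance of a discordant pair.

**Lemma 4.** *There is an absolute $\gamma_0\in(0,1/200]$ with the following property. Let $Q=Q_{\phi,r}$ and $Q'=Q_{\phi',r'}$ with $\phi\le\phi'$, and suppose that $\gamma=\max_{i,j}|p_{ij}-p'_{ij}|\le\gamma_0$. Then $\ell(\phi')\asymp\ell(\phi)$ and $\mathrm{TV}(Q,Q')\lesssim\gamma v(\phi')$. If $\theta\le1/4$, then in addition every discordant pair has $\theta|r_i-r_j|\le7\gamma$, and*

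$$\mathrm{TV}(Q,Q')^2\lesssim\theta^2D+M\ell(\phi)^2(\theta-\theta')^2. \tag{3}$$

*Proof.* A discordant pair has $G_\theta(|r_i-r_j|)\le\gamma$. By (1), it satisfies $\theta|r_i-r_j|\le7\gamma$.

If $\theta>1/4$, there is therefore no discordant pair, and $r=r'$. An adjacent pair has marginal $1/(1+\phi)$, so $\phi'-\phi\le4\gamma$. Thus $\ell(\phi')\lesssim1$, and Lemma 3 applies.

The case $\theta=0$ is trivial, so let $0<\theta\le1/4$. Take a pair at $r$-distance $m=\min\{M-1,\lfloor1/\theta\rfloor-1\}\asymp\ell(\phi)$. Its signed $r'$-distance differs from $m$ by at most $14\gamma/\theta$. By (1) and the bound on $\partial_\theta G_\theta$,

$$\gamma\ge(\theta-\theta')m/7-7\gamma/2.$$

Hence $(\theta-\theta')\ell(\phi)\lesssim\gamma$. For small $\gamma_0$, this implies $\ell(\phi')\le2\ell(\phi)$. Furthermore,

$$\mathrm{KL}(Q_{\phi,r},Q_{\phi,r'})=2\theta\sum_{\text{discordant}}G_\theta(|r_i-r_j|)\le\theta^2D/2 .$$

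Pinsker's inequality and Lemma 3 now give (3). Finally, $D\le M(7\gamma/\theta)^2$, so the right side of (3) is $\lesssim M\gamma^2$. ∎

### 5.2. Choice probabilities

Label the items so that $r_i=i$, and let $t=|T|$. Placing $T$ before $w$, and $w$ before all remaining items, forces

$$\mathrm{cr}(T,w)=\sum_{i\in T}i-\frac{t(t+1)}2+w-1-|\{i\in T:i<w\}|$$

inversions between the three groups. Summing over the orders within the groups gives the flow of the model:

$$F_\phi(T,w)=\frac{\phi^{\mathrm{cr}(T,w)}}{Y_t(\phi)},\qquad Y_t=\frac{Z_M}{Z_tZ_{M-t-1}}. \tag{4}$$

**Proposition 5.** *Let $\theta>0$. Put $y_i=r_i+\Lambda_i/\theta$, where the $\Lambda_i$ are independent standard logistic variables. Let $U$ be independent and uniform on $[0,1]$, and divide the line into cells $(x,x+1]$ with $x\in U+\mathbb Z$. Rank the items by the cells containing their scores, from left to right, and break ties by $r$. The resulting distribution has the same flow as $Q_{\phi,r}$.*

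*Moreover, fix an item $w$. Under $Q_{\phi,r}$, the indicators $X_i=\mathbf 1\{i\succ w\}$ have the following joint law. Draw $\xi$ as the sum of a standard logistic variable and an independent uniform variable on $[-\theta/2,\theta/2]$. Given $\xi$, the $X_i$ are independent with log-odds $\xi-a_i$, where*

$$a_i=\theta\big(r_i-r_w+\tfrac12\operatorname{sgn}(r_i-r_w)\big). \tag{5}$$

*Proof.* Take $r_i=i$. Let $x$ be the left endpoint of the cell containing $y_w$, and put $z=e^{\theta x}$. Since $y_w-x$ is uniform and independent of $y_w$, the density of $x$ is

$$\frac1{1+z\phi^w}-\frac1{1+z\phi^{w-1}}=\frac{(1-\phi)z\phi^{w-1}}{(1+z\phi^{w-1})(1+z\phi^w)}.$$

Given $x$, the other items precede $w$ independently. An item $i<w$ does so if $y_i\le x+1$, which has odds $z\phi^{i-1}$. An item $i>w$ does so if $y_i\le x$, which has odds $z\phi^i$. Multiplying these probabilities, the flow on $(T,w)$ is

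$$\phi^{\mathrm{cr}(T,w)}\int_{\mathbb R}\frac{(1-\phi)\phi^{t(t+1)/2}z^{t+1}}{\prod_{j=0}^M(1+z\phi^j)}\,dx .$$

The integral depends on $(T,w)$ only through $t$. Both this flow and (4) sum to one over the edges with $|T|=t$, so they coincide.

The flow determines the law of $(X_i)_{i\ne w}$. The second claim thus follows with $\xi=\theta(x-w+1/2)$. ∎

## 6. Lower bounds

### 6.1. A contamination that no test can detect

**Proposition 6.** *Let $\phi\le1/2$, $0<\eta\le1$ and $\phi'=\phi+\eta/128$. Some $\eta$-contamination of $Q_{\phi,r}$ has the same choice probabilities as $Q_{\phi',r}$ on all sets. Yet*

$$\mathrm{TV}(Q_{\phi,r},Q_{\phi',r})\gtrsim\min\{1,\eta v(\phi)\}.$$

*Proof.* By (4),

$$Y_t(x)=\frac{\prod_{j=M-t}^M(1-x^j)}{(1-x)\prod_{j=1}^t(1-x^j)}.$$

For $x\le3/4$, it follows that

$$(\log Y_t)'(x)\le\frac1{1-x}+\sum_{j\ge1}\frac{jx^{j-1}}{1-x^j}\le\frac2{(1-x)^3}\le128.$$

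Hence $F_{\phi'}\ge e^{-\eta}F_\phi\ge(1-\eta)F_\phi$ on every edge. So $F_{\phi'}-(1-\eta)F_\phi=\eta F_N$ for some distribution $N$, and $(1-\eta)Q_{\phi,r}+\eta N$ has flow $F_{\phi'}$.

With $h=\eta/128$, Lemma 3 gives $\mathrm{TV}\gtrsim\min\{1,hv(\phi')\}$. If $h\le\phi$, then $v(\phi')\asymp v(\phi)$. Otherwise, $hv(\phi')\ge hv(2h)\gtrsim\min\{1,Mh\}\ge\min\{1,hv(\phi)\}$. ∎

### 6.2. Unlimited queries

For larger $\phi$, we construct the contaminations by duality.

**Lemma 7.** *Let $n\in[1,\infty]$ and $\eta>0$. Suppose that $|\mathbb E_Qf-\mathbb E_{Q'}f|\le\eta$ for every $k$-choice function with $\|f\|_\infty\le1$ and weight at most $n$. Then $Q$ and $Q'$ have $\eta$-contaminations whose answer distributions are within total variation distance $\eta/n$ on every query of size at most $k$.*

*Proof.* For a signed measure $\zeta$, let $\zeta_S$ be its image under $\mathrm{top}_S$. Consider the polyhedron

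$$\{\nu+\zeta:\ \|\nu\|_1\le\eta,\ \ \|\zeta_S\|_1\le\eta/n\text{ for all }|S|\le k\}.$$

By linear programming duality, its support function is $\eta(\|f\|_\infty+\mathrm{weight}(f)/n)$ on $k$-choice functions and is infinite elsewhere. By the hypothesis, no hyperplane separates $Q-Q'$ from it. Thus $Q-Q'=\nu+\zeta$ with $\nu,\zeta$ as above.

The total mass of $\nu$ is minus that of $\zeta$, so it has absolute value at most $\eta/n$. Move that multiple of $Q$ from $\nu$ to $\zeta$. Now $\nu$ has mass zero, and both norm bounds have at most doubled. We can therefore write $\nu=\eta(N'-N)$ for distributions $N,N'$. The mixtures $(Q+\eta N)/(1+\eta)$ and $(Q'+\eta N')/(1+\eta)$ differ by $\zeta/(1+\eta)$. ∎

**Lemma 8.** *Let $u$ be holomorphic near a closed disc with real center $z_0$ and radius $R$. Suppose that $|u|\le1$ on the real diameter and $|u|\le e^L$ on the disc, where $L\ge1$. Then $|u'(z_0)|\lesssim L/R$.*

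*Proof.* Apply the two-constants theorem to each half-disc. It gives $\log|u(z)|\le CL|\operatorname{Im}z|/R$ for $|z-z_0|\le R/2$. Now use Cauchy's estimate on the circle of radius $R/(2L)$. ∎

The next lemma shows where the denominator of $A_k$ comes from.

**Lemma 9.** *Let $f$ be a $k$-choice function with $\|f\|_\infty\le1$, and let $u(\theta)=\mathbb E_{Q^\theta}f$. For $0\le\theta\le2$ and $\ell=\ell(e^{-\theta})$,*

$$|u'(\theta)|\lesssim\ell\min\{k,\sqrt\ell\}.$$

*Proof.* **The bound $\ell^{3/2}$.** Let $F^\tau$ be the flow of $Q^\tau$, and let $\psi(\tau)=\log Y_t(e^{-\tau})$. Then

$$\psi''=\sum_{j=M-t}^M\operatorname{Var}V_j-\sum_{j=1}^t\operatorname{Var}V_j,\qquad \operatorname{Var}V_j=\frac1{4\sinh^2(\tau/2)}-\frac{j^2}{4\sinh^2(j\tau/2)}.$$

We always have $\psi''\le M^3$. For $0<\tau\le3$, we also have

$$\psi''\le\frac1{\tau^2}+\sum_{j\ge1}\frac{j^2}{4\sinh^2(j\tau/2)}\lesssim\tau^{-3}.$$

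Put $h=\ell^{-3/2}/2$. If $\theta\le1/M$, then $\ell=M$. Otherwise, $\ell\ge1/\theta$ and $h\le\theta/2$. In both cases $\psi''\lesssim\ell^3$ on $[\theta-h,\theta+h]$.

On an edge $(T,w)$ with $|T|=t$, let $b=\mathrm{cr}(T,w)+\psi'(\theta)$. Then $\dot F:=\partial_\theta F^\theta=-bF^\theta$. Taylor's theorem gives $F^{\theta\pm h}\ge ce^{\mp hb}F^\theta$, and so

$$F^{\theta+h}+F^{\theta-h}\ge2c\cosh(hb)F^\theta\ge2ch|\dot F| .$$

Thus there is a flow $H\ge|\dot F|$ whose value $W$ is $\lesssim1/h$. The signed flow $\dot F$ has value zero, so $H+\dot F=WF_N$ and $H-\dot F=WF_{N'}$ for distributions $N,N'$. Therefore

$$|u'(\theta)|=\tfrac W2\,|\mathbb E_Nf-\mathbb E_{N'}f|\le W\lesssim\ell^{3/2}.$$

**The bound $k\ell$.** We continue $u$ to complex arguments. By Proposition 5, for $\tau>0$,

$$u(\tau)=\mathbb E_U\int f_U(y)\prod_i\mu_i(dy_i),\qquad \mu_i(dy)=\frac{\tau\,dy}{4\cosh^2(\tau(y-r_i)/2)}.$$

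Here $f_U(y)$ is $f$ evaluated at the ranking built from $y$ and $U$. It is bounded by one, and it is a sum of functions of at most $k$ coordinates each.

Both sides are holomorphic on $\operatorname{Re}\tau>0$, so the identity holds there, and each $\mu_i$ still has total mass one. Let $\alpha=\arg\tau$. Since $|\cosh(a+\mathrm ib)|^2=\sinh^2a+\cos^2b$,

$$\|\mu_i\|_1=\int\frac{dx}{2\big(\sinh^2(x\cos\alpha)+\cos^2(x\sin\alpha)\big)}\le\frac1{\cos^21}+\frac1{\cos^2\alpha}\le B:=\frac5{\cos^2\alpha}.$$

The first term accounts for $|x|\le1$ and the second for $|x|>1$.

Write $\mu_i=(1+g_i)\nu_i$ with $\nu_i=|\mu_i|/\|\mu_i\|_1$. Then $\int g_i\,d\nu_i=0$ and $|g_i|\le2B$. It follows that

$$p(s,t)=\int f_U\prod_i(1+s\operatorname{Re}g_i+t\operatorname{Im}g_i)\,d\nu_i$$

is a polynomial of degree at most $k$. For real $|s|,|t|\le1/(4B)$, it is an expectation of $f_U$, so $|p|\le1$ there.

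By Bernstein's growth inequality, a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $(2|z|+1)^k$ at any complex $z$. Applying this in each variable gives $|p(1,\mathrm i)|\le(9B)^{2k}$. Thus

$$\log|u(\tau)|\le2k\log(45/\cos^2\alpha). \tag{6}$$

Negating $\tau$ amounts to reversing the center, so (6) also holds for $\operatorname{Re}\tau<0$. On the real axis, $|u|\le1$.

If $\theta\ge1/M$, apply Lemma 8 to the disc of radius $\theta/2$ around $\theta$. This gives $|u'(\theta)|\lesssim k/\theta\le k\ell$.

If $\theta<1/M$, note that $Z_M(e^{-\tau})$ has no zeros in $|\tau|<2\pi/M$. Hence $\log|u|$ is subharmonic there. The right side of (6) is integrable over the circle $|\tau|=4/M$, so the Poisson formula gives $\log|u|\le Ck$ on $|\tau|\le2/M$. Lemma 8 with radius $1/M$ yields $|u'(\theta)|\lesssim kM=k\ell$. ∎

**Theorem 10.** *For all $M,k\ge2$, all $\phi,\eta\in(0,1]$ and every center $r$, there is a spread $\phi'$ with $A_k(\phi')\lesssim A_k(\phi)$ such that the following hold.*

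1. *The models $Q_{\phi,r}$ and $Q_{\phi',r}$ have $\eta$-contaminations with identical choice probabilities on all sets of size at most $k$.*
2. *$\mathrm{TV}(Q_{\phi,r},Q_{\phi',r})\gtrsim\min\{1,\eta A_k(\phi)\}$.*

*Consequently, every learner has error $\gtrsim\min\{1,\eta A_k(\phi)\}$ with probability at least $1/2$ on one of these two inputs, however many queries it makes.*

*Proof.* For $\phi\le1/2$, use Proposition 6 and $A_k\le v$.

For $\phi>1/2$, let $\ell=\ell(\phi)$ and

$$\theta'=\theta+\frac{c\,\eta}{\ell\min\{k,\sqrt\ell\}}.$$

For small $c$ we have $\theta'\le2$ and $\ell(\phi')\ge\ell/2$, so $A_k(\phi')\lesssim A_k(\phi)$. By Lemma 9, the expectations of any $k$-choice function bounded by one differ by at most $\eta$ under the two models. Lemma 7 with $n=\infty$ gives the first claim. Since $\phi-\phi'\asymp\theta'-\theta$, Lemma 3 gives the second.

The learner's output has the same law on both inputs. Any output is at least half the distance between the models away from one of them. ∎

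### 6.3. A bounded number of queries

Theorem 10 leaves room for a large gain over the pairwise factor $\sqrt M$ when $\phi$ is near one. We now show that this gain is expensive.

**Theorem 11.** *Let $M\ge16$, $0<1-\phi\le M^{-1/2}$, $A\ge1$ and $\epsilon\le c(1-\phi)\sqrt M$, for a small absolute constant $c$. Consider a learner that makes at most $n\ge1$ queries, of any sizes. Suppose that, for every $\eta$ and every $\eta$-contamination of a Mallows model with spread $\phi$, its error is at most $A\eta+\epsilon$ with probability at least $2/3$. Then*

$$\log(8n)\gtrsim\sqrt M/A.$$

*Proof.* Pair the items as $\{1,2\},\{3,4\},\dots$, obtaining $N=\lfloor M/2\rfloor$ pairs. Let $Q$ have the identity as its center. Let $Q'$ have the center obtained by exchanging the items of each pair.

Describe a ranking by the positions $\omega$ that each pair occupies, together with $N$ bits that give the orders within the pairs. Inversions between different pairs, or involving an unpaired last item, depend only on $\omega$. So $\omega$ has the same law under $Q$ and $Q'$, and the bits are independent of $\omega$ and of each other.

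Let $R_t$ keep this law of $\omega$ and draw each bit from Bernoulli$(t)$. Then $Q=R_{(1-\rho)/2}$ and $Q'=R_{(1+\rho)/2}$, where $\rho\asymp1-\phi$ and $\rho\le M^{-1/2}\le1/4$. Between these two values of $t$, the derivative of $\Pr(\mathrm{Bin}(N,t)>\lfloor N/2\rfloor)$ is

$$N\Pr(\mathrm{Bin}(N-1,t)=\lfloor N/2\rfloor)\gtrsim\sqrt N.$$

Hence $\mathrm{TV}(Q,Q')\gtrsim\rho\sqrt M$.

Fix $\omega$ and a set $S$. To find $\mathrm{top}_S$, scan the positions from the top. Reveal the bit of a pair that meets $S$ when its first position is reached, and stop at the first item of $S$. Every revealed bit stops the scan for at least one of its two values. The resulting decision tree therefore has at most two leaves at each depth.

A leaf at depth $j$ has probability of the form $t^a(1-t)^{j-a}$. For complex $t$ with $|t-1/2|\le1/4$, the absolute values of these expressions sum to at most $2\sum_{j\ge0}(3/4)^j=8$.

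Now let $f$ be a choice function with $\|f\|_\infty\le1$ and weight at most $n$. The polynomial $u(t)=\mathbb E_{R_t}f$ is bounded by $1$ on $[0,1]$ and by $8n$ on the disc above. By Lemma 8, $|u'|\lesssim\log(8n)$ on $[3/8,5/8]$. The hypothesis of Lemma 7 thus holds with $k=M$ and $\eta=C\rho\log(8n)$.

If $\eta>1/4$, then $\log(8n)\gtrsim1/\rho\ge\sqrt M$, and we are done. Otherwise, take the contaminations from Lemma 7 and couple the answers query by query. The two transcripts are within total variation distance $\eta\le1/4$. The learner succeeds on both inputs with probability $2/3$, so its two sets of successful outputs must intersect. Therefore

$$2(A\eta+\epsilon)\ge\mathrm{TV}(Q,Q')\gtrsim\rho\sqrt M.$$

For small $c$, the term $\epsilon$ can be absorbed, and the claim follows. ∎

## 7. A matching algorithm

The learner, shown in Algorithm 1, first fits the pairwise marginals. By Lemma 4, this is already optimal if $k$ or $\ell$ is bounded. Otherwise, it compares the remaining candidates using choice functions that are bounded on *all* rankings. Model error can then change their expectations by only $O(\eta)$.

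The absolute constant $C_0$ is chosen, using Lemma 4, so that all candidates in line 4 have $\ell\ge40$.

> **Algorithm 1** RobustMallows$(k,\epsilon,\delta)$
>
> 1. Set $\alpha=c\epsilon/M$ and $J=\lceil CM^2/\alpha\rceil$. Let $\mathcal N$ consist of all $Q_{j/J,r}$ with $1\le j<J$.
> 2. Estimate every $p_{ij}$ to within $\alpha$. Let $Q_0\in\mathcal N$ have the marginals $p^0_{ij}$ closest to these estimates in the maximum norm, and let $\phi_0$ be its spread.
> 3. If $k=2$ or $\ell(\phi_0)\le C_0$, return $Q_0$.
> 4. Let $\mathcal C$ contain the members of $\mathcal N$ whose marginals are all within $\gamma_0/2$ of those of $Q_0$.
> 5. For each item $w$, set $W_w=\{i\ne w:|p^0_{wi}-1/2|\le1/16\}$. Partition the pairs in $W_w$ into at most $|W_w|$ matchings.
> 6. For every two members of $\mathcal C$, take the test $f$ of Lemma 12. Compute an estimate $\widehat f$ of $\mathbb E_Pf$ to within $\alpha$.
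> 7. Return the $\widehat Q\in\mathcal C$ that minimizes $\max_f|\mathbb E_{\widehat Q}f-\widehat f|$.

**Lemma 12.** *Let $Q=Q_{\phi,r}$ and $Q'=Q_{\phi',r'}$ belong to $\mathcal C$, with $\phi\le\phi'$. There is a $k$-choice function $f$ with*

$$\|f\|_\infty\le3,\qquad \mathbb E_Qf=0,\qquad \mathbb E_{Q'}f\gtrsim\mathrm{TV}(Q,Q')/A_k(\phi).$$

*For every $P$, a single random query gives an unbiased estimate of $\mathbb E_Pf$ with second moment at most $e^{Ck}$. The distribution of this query depends only on an item $w$ and on one of its matchings from line 5.*

*Proof.* Write $\ell=\ell(\phi)$ and $L=\min\{M-1,\lfloor1/(10\theta)\rfloor\}$. Then $L\ge3$ and $L\asymp\ell$. By (1) and the definition of $\mathcal C$, each of the two models satisfies, with its own parameters,

$$\theta|r_i-r_w|\le1/5\ \Longrightarrow\ i\in W_w\ \Longrightarrow\ \theta|r_i-r_w|\le1/2\qquad(i\ne w).$$

Thus $|W_w|\le\ell$, and $W_w$ contains every other item within $r$-distance $2L$ of $w$. By Lemma 4, discordant pairs have $r$-distance at most $L$.

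For a given $w$, define $a_i$ and $a_i'$ by (5) for the two models. Both are at most $1$ in absolute value on $W_w$. Put $b_i=a_i-a_i'$, let $\bar b$ be their mean over $W_w$, and set

$$E_w=\sum_{i\in W_w}(b_i-\bar b)^2.$$

**Step 1: choosing $w$.** Let $i,j\in W_w$ be discordant, with $r_i<r_j$. Then $a_j-a_i\ge\theta(r_j-r_i)$ and $a'_j-a'_i\le0$. Consequently,

$$\theta|r_i-r_j|\le|b_i-\bar b|+|b_j-\bar b|.$$

Charge the pair to an endpoint with the larger deviation from $\bar b$. Item $i$ is charged only with pairs of distance at most $R_i=2|b_i-\bar b|/\theta$, and these distances sum to at most $2R_i^2$. So the discordant pairs inside $W_w$ have total distance at most $8E_w/\theta^2$.

Each discordant pair $\{i,j\}$ lies in $W_w$ for every $w\ne i,j$ with $|r_w-r_i|\le L$. There are at least $L-1$ such items $w$. Hence

$$L\theta^2D\lesssim\textstyle\sum_wE_w. \tag{7}$$

Next, let $\chi(m)=m+\frac12\operatorname{sgn}m$. This function is $2$-Lipschitz on the integers, so

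$$\big|b_i-(\theta-\theta')\chi(r_i-r_w)\big|\le2\theta(|\Delta_i|+|\Delta_w|).$$

Consider the items $i\ne w$ with $|r_i-r_w|\le L$. There are between $L$ and $2L$ of them, and their values $\chi(r_i-r_w)$ are at least $1$ apart. The sum of the squared distances of these values from any constant is therefore $\gtrsim L^3$. Summing over $w$ and using (2) gives

$$ML^3(\theta-\theta')^2\lesssim\textstyle\sum_wE_w+L\theta^2D. \tag{8}$$

By (3), (7) and (8), some $w$ satisfies $E_w\gtrsim(\ell/M)\,\mathrm{TV}(Q,Q')^2$.

The sum of $(b_i-b_j)^2$ over all pairs in $W_w$ equals $|W_w|E_w$. Thus one of the matchings $\mathcal M$ from line 5 has

$$B^2:=\sum_{\{i,j\}\in\mathcal M}(b_i-b_j)^2\gtrsim\frac\ell M\,\mathrm{TV}(Q,Q')^2. \tag{9}$$

If $B=0$, take $f=0$. From now on, $B>0$.

**Step 2: the test.** With $X_i=\mathbf 1\{i\succ w\}$, define for $\{i,j\}\in\mathcal M$

$$g_{ij}=e^{a_i}X_i(1-X_j)-e^{a_j}X_j(1-X_i),\qquad z_{ij}=\frac{t(b_i-b_j)}B\,g_{ij}.$$

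Here $t=c\min\{1,K/\sqrt\ell,1/B\}$ and $K=\lfloor(k-1)/2\rfloor\asymp k$. Let $s_m$ be the $m$-th elementary symmetric polynomial, and put

$$f=\sum_{m\le K,\ m\text{ odd}}(-1)^{(m-1)/2}s_m(z).$$

This is a truncation of $\operatorname{Im}\prod(1+\mathrm iz_{ij})$. For small $c$, every ranking satisfies $\sum z_{ij}^2\le1$ and $\sum|z_{ij}|\le K/(2e)$. It follows that

$$|f|\le e^{1/2}+\sum_{m>K}\frac{(K/2e)^m}{m!}\le3.$$

Now apply Proposition 5. Given $\xi$, the $g_{ij}$ are independent, because the pairs are disjoint. Under $Q$ they have conditional mean zero, so $\mathbb E_Qf=0$. Under $Q'$,

$$\mathbb E[g_{ij}\mid\xi]=\frac{e^\xi\,(e^{b_i}-e^{b_j})}{(1+e^{\xi-a'_i})(1+e^{\xi-a'_j})}.$$

So the conditional means of the $z_{ij}$ are nonnegative, and their sum $\Gamma$ is at most $CtB\le1$. On the event $|\xi|\le2$, which has probability at least $0.4$, we also have $\Gamma\gtrsim tB$. Since $f$ is multilinear in the $z_{ij}$,

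$$\mathbb E_{Q'}[f\mid\xi]\ge\Gamma-(\sinh\Gamma-\Gamma)\ge\Gamma/2.$$

Together with (9), this gives

$$\mathbb E_{Q'}f\gtrsim tB\gtrsim\mathrm{TV}(Q,Q')\,\frac{\min\{k,\sqrt\ell\}}{\sqrt M}\ge\frac{\mathrm{TV}(Q,Q')}{A_k(\phi)}.$$

**Step 3: estimation.** Put $\bar X_i=1-X_i$. Each $g_{ij}$ is a linear combination of $\bar X_i$, $\bar X_j$ and $\bar X_i\bar X_j$, with coefficients at most $e$ in absolute value. Also, $\prod_{i\in S}\bar X_i$ is the indicator that $w$ is the top item of $S\cup\{w\}$. Hence

$$f=\sum_S\beta_S\,\mathbf 1\{\mathrm{top}_{S\cup\{w\}}=w\},$$

where $S$ ranges over sets of matched items that meet between $1$ and $K$ pairs of $\mathcal M$. Since $|S|+1\le2K+1\le k$, this is a $k$-choice function.

The number $N_m$ of sets that meet exactly $m$ pairs is at most $(3\ell)^m/m!$. Their squared coefficients sum to at most $(3e^2t^2)^m/m!$.

Let $K'=\min\{K,|\mathcal M|\}$. Choose $m$ uniformly from $[K']$, then choose $S$ uniformly among these $N_m$ sets, and query $S\cup\{w\}$. Report $K'N_m\beta_S$ if $w$ wins, and $0$ otherwise. This estimate is unbiased, and its second moment is at most

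$$K\sum_m\frac{(9e^2t^2\ell)^m}{m!^2}\le Ke^{6et\sqrt\ell}\le e^{Ck}. \qquad ∎$$

**Theorem 13.** *Let $M,k\ge2$ and $\epsilon,\delta\in(0,1)$. For every distribution $P$, RobustMallows uses at most $e^{Ck}(M/\epsilon)^C\log(2/\delta)$ queries of size at most $k$. With probability at least $1-\delta$, its output satisfies*

$$\mathrm{TV}(\widehat Q,Q)\le C\,A_k(\phi)\,\mathrm{TV}(P,Q)+\epsilon$$

*simultaneously for all Mallows models $Q=Q_{\phi,r}$.*

*Proof.* By Hoeffding's inequality, line 2 succeeds with probability $1-\delta/2$ after $O(M^2\alpha^{-2}\log(2M/\delta))$ queries.

Line 6 involves at most $|\mathcal N|^2$ tests but only $M^2$ query distributions. Sample each distribution $e^{Ck}\alpha^{-2}\log(2|\mathcal N|/\delta)$ times. For each test, take a median of means of the estimates from Lemma 12. By a union bound, all tests are then estimated to within $\alpha$ with probability $1-\delta/2$. Since $\log|\mathcal N|\lesssim M\log M+\log(1/\epsilon)$, the query bound follows.

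Assume that all estimates are accurate. Fix $Q=Q_{\phi,r}$ and put $\eta_*=\mathrm{TV}(P,Q)+2\alpha$. Round $\phi$ up to the grid, or down if $\phi>1-1/J$. By Lemma 3, this gives $Q_*\in\mathcal N$ with $\mathrm{TV}(Q,Q_*)\le\alpha$, and its spread satisfies $A_k(\phi_*)\lesssim A_k(\phi)$. It suffices to prove that

$$\mathrm{TV}(\widehat Q,Q_*)\lesssim A_k(\phi_*)\,\eta_*, \tag{10}$$

because $A_k\le M$ and $\alpha=c\epsilon/M$.

If $2\eta_*>\gamma_0/2$, then (10) is trivial. Otherwise, the marginals of $Q_0$ and $Q_*$ differ by at most $2\eta_*\le\gamma_0/2$. Lemma 4 then gives $\ell(\phi_0)\asymp\ell(\phi_*)$ and $\mathrm{TV}(Q_0,Q_*)\lesssim v(\phi_*)\eta_*$. If the algorithm stops in line 3, then $A_k(\phi_*)\asymp v(\phi_*)$, which proves (10).

If it continues, then $Q_*\in\mathcal C$, and all members of $\mathcal C$ have comparable values of $A_k$. Every test is bounded by $3$, so $|\mathbb E_{Q_*}f-\widehat f|\le6\eta_*$. By the choice of $\widehat Q$, every test satisfies $|\mathbb E_{\widehat Q}f-\mathbb E_{Q_*}f|\le12\eta_*$. Applying this to the test that Lemma 12 provides for $\widehat Q$ and $Q_*$ gives (10). ∎

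**Remark 14.** The learner needs neither $\eta$ nor $\phi$. For $\phi\ge1/2$ and $1\le G\le\sqrt{\ell(\phi)}$, running it with $k\asymp G$ gives the factor $O(\sqrt M/G)$ with $e^{O(G)}\mathrm{poly}(M/\epsilon)$ queries. In the range of Theorem 11, the exponential dependence on $G$ is therefore optimal. In that range, polynomially many queries improve on pairwise comparisons by at most a factor $O(\log M)$.

## 8. Conclusion and future work

We have determined, up to absolute constants, how much pairwise and top-choice elicitation amplify an error in the Mallows assumption. The top item and the center are as robust as they would be with complete rankings. With pairwise comparisons, the distribution loses a factor between $\sqrt M$ and $M$. Larger sets recover a factor of order $\min\{k,\sqrt M,(1-\phi)^{-1/2}\}$, and no more.

Three questions remain open. Our algorithm searches over all centers, and we do not know whether its guarantee can be attained in polynomial time for every $k$. Our lower bound on the number of queries assumes $1-\phi\le M^{-1/2}$, and the exact trade-off for smaller $\phi$ is unknown. Finally, our upper bound is in total variation, and it would be interesting to find the corresponding rate in KL divergence.

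## References

Bengs, V., Busa-Fekete, R., El Mesaoudi-Paul, A., and Hüllermeier, E. Preference-based online learning with dueling bandits: A survey. *JMLR*, 22, 2021.

Bufetov, A. and Chen, K. Mallows product measure. *Electronic Journal of Probability*, 29, 2024.

Busa-Fekete, R., Hüllermeier, E., and Szörényi, B. Preference-based rank elicitation using statistical models: The case of Mallows. In *ICML*, pp. 1071–1079, 2014.

Busa-Fekete, R., Fotakis, D., Szörényi, B., and Zampetakis, M. Optimal learning of Mallows block model. In *COLT*, 2019.

Cheu, A., Smith, A., and Ullman, J. Manipulation attacks in local differential privacy. In *IEEE Symposium on Security and Privacy*, 2021.

Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

Désir, A., Goyal, V., Jagabathula, S., and Segev, D. Mallows-smoothed distribution over rankings approach for modeling choice. *Operations Research*, 69(4), 2021.

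Falmagne, J.-C. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 18, 1978.

Fiorini, S. A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology*, 48, 2004.

Fligner, M. A. and Verducci, J. S. Distance based ranking models. *Journal of the Royal Statistical Society, Series B*, 48(3):359–369, 1986.

Halpern, D., Hossain, S., and Tucker-Foltz, J. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.

Hu, L. and Reingold, O. Robust mean estimation on highly incomplete data with arbitrary outliers. In *AISTATS*, 2021.

Liu, A. and Moitra, A. Robust voting rules from algorithmic robust statistics. In *SODA*, 2023. arXiv:2112.06380.

Mallows, C. Non-null ranking models. *Biometrika*, 44(1):114–130, 1957.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. In *COLT*, 2017.

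Rasch, G. *Probabilistic Models for Some Intelligence and Attainment Tests*. Danish Institute for Educational Research, 1960.

Saha, A. and Gopalan, A. Active ranking with subset-wise preferences. In *AISTATS*, 2019.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.
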